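# A Short Convergence Proof for Sun's Projection and Contraction Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun proved that his projection and contraction method for the nonlinear complementarity problem over a box in $R^n$ converges when the mapping is continuous, a solution exists, and every solution satisfies the Minty inequality. We give a short, self-contained proof under the same assumptions. The line search is controlled by an estimate on a single coordinate, which replaces the usual lemmas on projections. A variant of the estimate covers Sun's basic algorithm on any closed convex set.

## 1 Introduction

Let $X=\{x\in R^n \mid l\le x\le u\}$ be a nonempty box, whose bounds may be infinite, and let $F:X\to R^n$ be continuous. The complementarity problem over $X$ asks for a point $x^*\in X$ with

$$F(x^*)^T(z-x^*)\ge 0\quad \forall z\in X. \tag{1.1}$$

We write $X^*$ for the set of solutions, $\|\cdot\|$ for the Euclidean norm and $P_X$ for the nearest point projection onto $X$.

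**Definition 1.1.** Following [12], we say that $F$ satisfies the *solvability condition* if $X^*\ne\emptyset$ and the Minty inequality holds at every solution:

$$F(x)^T(x-x^*)\ge 0\quad \forall x\in X,\ x^*\in X^*. \tag{1.2}$$

The condition holds, for example, when $F$ is pseudomonotone and $X^*\neq\emptyset$.

Korpelevich's extragradient method [9] solves (1.1) for monotone Lipschitz mappings when a solution exists, but its step depends on the Lipschitz constant. Building on He's work [8] on linear problems, Sun [12] introduced a method with a line search. His main result [12, Theorem 3.4] is that continuity and the solvability condition suffice for the iterates to converge to a solution. Further methods of this kind are given in [11, 13].

Sun's proof has two parts. The first is a short contraction inequality. The second, where the difficulty lies, shows that the line search cannot make the method stall. It uses the obtuse angle inequality for $P_X$, the fixed point description of $X^*$ [5], and the lemma of Gafni and Bertsekas [7] that $\|P_X(x+\beta d)-x\|/\beta$ is nonincreasing in $\beta$. These are combined through two merit functions and a uniform continuity argument on compact subsets of $X\setminus X^*$. Dang and Lan [4] discuss how analyses in this area depend on the lemma of [7].

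For a related method with a different line search, Bello Cruz, Díaz Millán and Phan [1, Lemma 3.1 and Theorem 3.6] avoid that lemma by using the closed graph of the normal cone mapping. They need one limiting argument to show that the search terminates. They need two more for convergence, according as the steps tend to zero along a subsequence or not.

Our aim is to prove Sun's theorem with none of these tools and with no case distinction on the limit of the steps. If a point fails (1.1), then it fails in some coordinate. That coordinate makes the right side of the line search test at least a constant times $\beta$ for small steps $\beta$, while the left side is $o(\beta)$. This comparison shows both that the search terminates and that cluster points are solutions.

Several ingredients are borrowed. The contraction inequality and its derivation are Sun's, and are included for completeness. Coordinatewise study of the projection arc goes back to Bertsekas [2, 3] in minimization. Proving uniform progress near each nonsolution is a classical strategy, see Polak [10], and the final step is the usual argument for Fejér monotone sequences. The simplification lies in Section 2.

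## 2 Basic Preliminaries

In Sections 2 and 3, $X$ is a nonempty box and $F$ is continuous on $X$. The projection $P_X$ clips each coordinate to its interval. Clipping does not increase the distance to any point of that interval, so

$$\|P_X(w)-z\|\le\|w-z\|\quad\forall w\in R^n,\ z\in X. \tag{2.1}$$

For $x\in X$ and $\beta>0$ put

$$y=y(x,\beta)=P_X[x-\beta F(x)],\qquad p(x,\beta)=F(x)^T(x-y).$$

Taking $z=x$ in (2.1) gives

$$\|x-y\|\le\beta\|F(x)\|. \tag{2.2}$$

Fix $s>0$ and $\alpha,\eta\in(0,1)$. Sun's line search returns the first number $\beta(x)$ in the list $s,s\alpha,s\alpha^2,\dots$ that passes the test

$$[F(x)-F(y)]^T(x-y)\le(1-\eta)\,p(x,\beta). \tag{2.3}$$

An equivalent form of the test is $F(y)^T(x-y)\ge\eta\,p(x,\beta)$.

Below, "for $x$ near $\bar x$" means for all $x\in X$ in some neighbourhood of $\bar x$ that does not depend on $\beta$.

**Lemma 2.1.** If $\bar x\in X\setminus X^*$, then there is $c>0$ such that, for $x$ near $\bar x$,

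$$p(x,\beta)\ge c\min\{\beta,1\}\quad\forall\beta>0. \tag{2.4}$$

**Proof.** Since $\bar x$ fails (1.1), there are $z\in X$ and an index $i$ with $F_i(\bar x)(\bar x_i-z_i)>0$.

Every term of $p(x,\beta)=\sum_j F_j(x)(x_j-y_j)$ is nonnegative, because $y_j$ lies between $x_j$ and $x_j-\beta F_j(x)$. Moreover, either $y_i=x_i-\beta F_i(x)$, or $y_i$ has been clipped to the endpoint of $[l_i,u_i]$ that minimizes $t\mapsto F_i(x)t$. In the latter case $F_i(x)y_i\le F_i(x)z_i$. Keeping only the $i$th term, we get

$$p(x,\beta)\ge\min\{\beta F_i(x)^2,\ F_i(x)(x_i-z_i)\}.$$

The continuous functions $F_i(x)^2$ and $F_i(x)(x_i-z_i)$ are positive at $\bar x$, so both exceed some $c>0$ near $\bar x$. □

**Lemma 2.2.** If $\bar x\in X\setminus X^*$, then there is $\varepsilon>0$ such that, for $x$ near $\bar x$, the line search terminates and $p(x,\beta(x))\ge\varepsilon$.

**Proof.** For $x$ near $\bar x$ and $0<\beta\le1$, the Cauchy–Schwarz inequality, (2.2) and (2.4) give

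$$\frac{[F(x)-F(y)]^T(x-y)}{p(x,\beta)}\le\frac{\|F(x)-F(y)\|\,\|F(x)\|}{c}.$$

As $(x,\beta)\to(\bar x,0)$ we have $y\to\bar x$ by (2.2), so the right side tends to $0$. Hence one fixed trial step $b=s\alpha^m\le1$ passes (2.3) for all $x$ near $\bar x$. For these $x$ we have $\beta(x)\ge b$, and (2.4) gives $p(x,\beta(x))\ge cb$. □

## 3 Algorithm and Convergence Properties

We keep the name used in [12]. The function denoted there by $\varphi$ is $\eta p$.

**ALGORITHM B** (Sun)

Choose $x^0\in X$, $s>0$, $\alpha,\eta\in(0,1)$ and $\gamma\in(0,2)$. For $k=0,1,\dots$, stop if $x^k\in X^*$. Otherwise:

1. Put $\beta_k=\beta(x^k)$, $y^k=y(x^k,\beta_k)$ and $p_k=p(x^k,\beta_k)$.
2. Form $g^k$ from $F(y^k)$ by setting to zero each component $i$ for which
$$\big(x_i^k=l_i\text{ and }F_i(y^k)\ge0\big)\quad\text{or}\quad\big(x_i^k=u_i\text{ and }F_i(y^k)\le0\big).$$
3. Put $\rho_k=\eta p_k/\|g^k\|^2$ and $x^{k+1}=P_X[x^k-\gamma\rho_kg^k]$.

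The next two results are Theorems 3.3 and 3.4 of [12].

**Theorem 3.1.** Let $F$ be continuous on the box $X$ and satisfy the solvability condition. Then ALGORITHM B is well defined, and every step satisfies

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\gamma(2-\gamma)\frac{\eta^2p_k^2}{\|g^k\|^2}\quad\forall x^*\in X^*. \tag{3.1}$$

**Proof.** Let $x^k\in X\setminus X^*$ and $x^*\in X^*$. By Lemma 2.2 with $\bar x=x^k$, the step $\beta_k$ exists and $p_k>0$. Each component removed in step 2 has $(x_i^k-x_i^*)F_i(y^k)\le0$. Using this fact, then (1.2) at $y^k$, and then the test (2.3), we obtain

$$(x^k-x^*)^Tg^k\ \ge\ (x^k-x^*)^TF(y^k)\ \ge\ (x^k-y^k)^TF(y^k)\ \ge\ \eta p_k>0. \tag{3.2}$$

In particular $g^k\ne0$, so step 3 is defined. By (2.1) and (3.2),

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*-\gamma\rho_kg^k\|^2\le\|x^k-x^*\|^2-2\gamma\rho_k\eta p_k+\gamma^2\rho_k^2\|g^k\|^2.$$

Substituting the value of $\rho_k$ gives (3.1). □

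**Theorem 3.2.** Let $F$ be continuous on the box $X$ and satisfy the solvability condition. Then ALGORITHM B either stops at a solution or generates a sequence that converges to a solution.

**Proof.** Suppose that the sequence is infinite. By (3.1), $\{x^k\}$ is bounded and $\sum_k p_k^2/\|g^k\|^2<\infty$. Since $X$ is closed, $F$ is bounded on bounded subsets of $X$. Thus $\{y^k\}$ is bounded, by (2.2) and $\beta_k\le s$, and so is $\|g^k\|\le\|F(y^k)\|$. It follows that $p_k\to0$.

Let $\bar x\in X$ be a cluster point of $\{x^k\}$. Then $\bar x\in X^*$, for otherwise Lemma 2.2 would give $p_k\ge\varepsilon$ infinitely often. By (3.1) with $x^*=\bar x$, the sequence $\|x^k-\bar x\|$ is nonincreasing. It has a subsequence tending to $0$, so $x^k\to\bar x$. □

## 4 Extension to Convex Sets

Sun's ALGORITHM A is the same iteration with $g^k=F(y^k)$. It makes sense on any nonempty closed convex set $X$, with (1.1) and Definition 1.1 read for that set. Its convergence proof is omitted in [12] as similar, and we supply one here.

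**Theorem 4.1.** Let $X\subset R^n$ be nonempty, closed and convex. Let $F$ be continuous on $X$ and satisfy the solvability condition. Then the conclusions of Theorems 3.1 and 3.2 hold for ALGORITHM A.

**Proof.** The box structure was used in three places: the first inequality of (3.2), which is now an equality, the bound (2.1), and Lemma 2.1.

The bound (2.1) is standard. If $v=P_X(w)$ and $z\in X$, minimality of $v$ on the segment from $v$ to $z$ gives $(w-v)^T(v-z)\ge0$. Hence $\|w-z\|^2\ge\|v-z\|^2$.

For Lemma 2.1, choose $z\in X$ with $F(\bar x)^T(\bar x-z)>0$. After moving $z$ toward $\bar x$ along the segment joining them, we may assume that

$$q(x)=F(x)^T(x-z)-\tfrac12\|x-z\|^2$$

is positive at $\bar x$. Then $q(x)\ge c$ near $\bar x$ for some $c>0$. Expanding $\|w-x+\beta F(x)\|^2$ shows that $y$ maximizes

$$F(x)^T(x-w)-\frac{\|x-w\|^2}{2\beta}\quad\text{over } w\in X. \tag{4.1}$$

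Comparing $y$ with $w=x+t(z-x)$, where $t=\min\{\beta,1\}$, we get

$$p(x,\beta)\ge tF(x)^T(x-z)-\frac{t^2}{2\beta}\|x-z\|^2\ge t\,q(x)\ge ct.$$

This is (2.4). The remaining proofs apply unchanged. □

**Remark 4.1.** The maximum in (4.1) is Fukushima's regularized gap function [6]. Only its definition is used here.
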